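# Convex sets that require infinite-dimensional second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex set $C\subset\mathbb R^d$, let $\iota(C)$ be the least number of infinite-dimensional second-order cones in an exact conic description of $C$, when finitely many finite-dimensional ones may be added freely. We show that infinite-dimensional cones can be indispensable even for semialgebraic sets: for every $r$, some closed convex semialgebraic set has $\iota=2$ but has no lifted description by finitely many linear matrix inequalities of order at most $r$. We also count the cones needed for analytic boundaries of positive curvature. A convex body with such a boundary has $\iota\le d$, and this is sharp. Near a generic point of such a boundary the exact number is $d-a$, where $a$ is the largest dimension of a Nash manifold in the boundary through the point, except that it is $0$ when $a=d-1$.

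*Keywords:* Hilbert space; infinite-dimensional second-order cone; conic lift; semialgebraic set

## 1. Introduction

Fix a unit vector $e$ in a real Hilbert space $\mathcal H$. The second-order cone of $\mathcal H$ is the self-dual cone
$$\mathbb K=\{\lambda e+u \mid u\perp e,\ \|u\|\le\lambda\},$$
written $\mathbb K^n$ when $\mathcal H=\mathbb R^n$. We call $C\subset\mathbb R^d$ *$m$-representable* if
$$C=\{x\mid (x,\xi)\in L\text{ for some }\xi\in\mathbb K_1\times\dots\times\mathbb K_m\times(\mathbb K^3)^l\},\tag{1}$$
where the $\mathbb K_i$ are second-order cones of arbitrary Hilbert spaces, $l$ is finite, and $L$ is a closed affine subspace. Every $\mathbb K^n$ can be described by copies of $\mathbb K^3$ [1], so the case $m=0$ is classical second-order cone representability. The *index* $\iota(C)$ is the least such $m$, or $\infty$ if there is none. The *local index* $\iota(C,p)$ is the least index of a set that coincides with $C$ near $p$.

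For an illustration, take the formula
$$\log x=x-1-(x-1)^2\int_0^1\frac{\tau\,d\tau}{\tau x+1-\tau},$$
whose quadratures are the starting point of [2]. For $x>0$ it shows that $t\le\log x$ if and only if some $u,v\in L^2(0,1)$ satisfy
$$\sqrt\tau\,u+\sqrt{1-\tau}\,v=(x-1)\sqrt\tau,\qquad \|u\|^2/x+\|v\|^2\le x-1-t .$$
Thus two infinite-dimensional cones express the logarithm exactly.

Yang, Chang and Chen [3] developed the nonsmooth calculus of $\mathbb K$ in order to extend solution methods for second-order cone problems to Hilbert space. Merit functions for this setting are studied in [4], and interior-point methods in [5]. This raises a basic question: which constraints need these cones, and how many of them?

Much is known about $m=0$. Building on Helton and Nie [6], Scheiderer [7] proved that compact convex semialgebraic sets with Nash-smooth, positively curved boundary have index $0$. So do all closed convex semialgebraic subsets of the plane [8]. On the other hand, Fawzi [9] showed that the $3\times3$ positive semidefinite cone is not $0$-representable, and Averkov [10] showed that the order of the matrix inequalities in a lifted description defines a strict hierarchy. By Saunderson [11], these obstructions depend only on lengths of chains of faces. Hence they do not distinguish $\mathbb K$ from $\mathbb K^3$.

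One might expect that infinite-dimensional cones only serve to remove the restriction to semialgebraic sets. We show that this is false. For every $r\ge2$ there is a strictly convex semialgebraic $C^1$ function on $\mathbb R^{2r-1}$, analytic away from one point, whose epigraph has index $2$ and lies above level $r$ of Averkov's hierarchy (Proposition 5.2).

For analytic boundaries of positive curvature, in contrast, the index measures transcendence exactly. Outside a meager set of points, the local index is the least codimension of a Nash manifold in the boundary through the point, except that codimension one gives index $0$ (Proposition 4.1). A whole convex body in $\mathbb R^d$ with such a boundary has index at most $d$, and this bound is attained for every $d\ge2$ (Propositions 3.2 and 4.2). We do not bound the number $l$ of three-dimensional cones.

The passage between lifts and factorizations is due to Gouveia, Parrilo and Thomas [12]. Lemma 2.2 adapts Scheiderer's tensor argument [7,8]. Sums of squares of sparse polynomials and monomial substitutions, which enter Proposition 5.2, were used to study lifts in [13,14].

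## 2. Preliminaries

Throughout, $d\ge2$ and $n=d-1$. *Positive curvature* means that the second fundamental form for the inner unit normal is positive definite. A *Nash* function is a real-analytic function whose graph is locally semialgebraic.

We use the local Artin–Mazur theorem [15, Chapter 8]. It says that any finitely many Nash germs at $y_0\in\mathbb R^N$ are the first components of a Nash germ $\Lambda$, with values in some $\mathbb R^l$, such that
$$P(y,\Lambda(y))=0,\qquad \det P_\Lambda(y_0,\Lambda(y_0))\ne0\tag{2}$$
for a polynomial map $P:\mathbb R^N\times\mathbb R^l\to\mathbb R^l$.

A *kernel* is a real function of two arguments $(p,q)$. In a kernel, $u$ stands for $u(p)$, $\bar u$ for $u(q)$, and $\Delta u=u-\bar u$. For differentiable $G$ we put
$$D_G(y,\bar y)=G(y)-G(\bar y)-\nabla G(\bar y)(y-\bar y).$$

**Definition 2.1.** A *Lorentz kernel* has the form $a(p)b(q)\|\varphi(p)-\psi(q)\|^2$, where $a,b\ge0$ and $\varphi,\psi$ take values in a Hilbert space. No continuity is required. A kernel is *elementary* if it is a finite sum of Lorentz kernels with real-valued $\varphi,\psi$. It is *separable* if it is a finite sum of products $\alpha(p)\beta(q)$ of continuous functions.

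**Lemma 2.1.** (a) *Let $x_p\in\mathbb R^d$ be points and $\ell_q$ affine functions. If $\ell_q(x_p)$ is a sum of $m$ Lorentz kernels and an elementary kernel, then some $m$-representable set contains all $x_p$ and lies in all half-spaces $\{\ell_q\ge0\}$.*

(b) *The index never equals $1$.*

**Proof.** (a) The vectors $(1+\|\varphi\|^2,1-\|\varphi\|^2,2\varphi)$ and $(1+\|\psi\|^2,\|\psi\|^2-1,-2\psi)$ lie in a second-order cone, and their inner product is $2\|\varphi-\psi\|^2$. Hence $\ell_q(x_p)=\langle A_p,B_q\rangle$ with $A_p,B_q$ in a product cone as in (1). Take
$$L=\{(x,\xi)\mid \ell_q(x)=\langle\xi,B_q\rangle\text{ for all }q\}.$$

(b) Let $m=1$, write $\xi_1=\lambda e+u$, and collect all variables except $u$ in $b$. The nonempty fibers of $L$ have the form $u_0(b)+V$, with $V$ a closed subspace and $u_0$ an affine map into $V^\perp$. The first conic constraint can therefore be replaced by $\|u_0(b)\|\le\lambda$, which is finite-dimensional. □

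**Lemma 2.2.** *Let $X$ be a compact metric space and $R$ a kernel on $X\times X$.*

(a) *If $R$ is elementary near each point of $X\times X$, then it is elementary.*

(b) *If $R$ is separable and $R(p_0,q_0)>0$, then near $(p_0,q_0)$ it is a finite sum of products $a(p)b(q)$ with $a,b\ge0$.*

(c) *Suppose that near $(p_0,p_0)$ we have a finite sum*
$$R=\sum_j\alpha_j\bar\beta_j\,D_{G_j}(y,\bar y),\tag{3}$$
*where $\alpha_j,\beta_j$ and the $\mathbb R^N$-valued map $y$ are continuous, and the $G_j$ are Nash near $y_0=y(p_0)$. If the "formal Hessian" $\sum_j\alpha_j(p_0)\beta_j(p_0)\nabla^2G_j(y_0)$ is positive definite, then $R$ is elementary near $(p_0,p_0)$.*

(d) *Let $X$ be a compact Nash manifold and $R$ a finite sum of products $\alpha_j\bar\beta_j$ of Nash functions. If $R(p,p)=0$ and $R(p,q)\ge c|p-q|^2$ with $c>0$, then $R$ is elementary.*

**Proof.** (a) Cover $X\times X$ by finitely many rectangles on which $R$ is elementary. Their sides generate a finite partition of $X$, and each product of two parts lies in one rectangle. Multiply the weights $a,b$ by the indicators of the parts, and add.

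(b) Write $R=\langle A(p),B(q)\rangle$ with $A,B$ continuous and finite-dimensional. Choose a simplex with $A(p_0)$ in its interior and with vertices $v_j$ satisfying $\langle v_j,B(q_0)\rangle>0$. Let $a_j(p)$ be the barycentric coordinates of $A(p)$, and let $b_j(q)=\langle v_j,B(q)\rangle$.

(c) Apply (2) to the $G_j$ and put $Y=(y,\Lambda(y))$. Expand $0=P(Y)-P(\bar Y)$ at $\bar Y$. The linear term is $P_\Lambda(\bar Y)D_\Lambda(y,\bar y)$. The remainder is quadratic in $\Delta Y$, with coefficients polynomial in $Y,\bar Y$. Hence
$$D_{G_j}=\Delta Y^TH_j(y,\bar y)\Delta Y$$
for all $y,\bar y$ near $y_0$, where $H_j$ is symmetric with separable entries. Comparing second-order terms gives $\nabla Y^TH_j\nabla Y=\frac12\nabla^2G_j$ at $y_0$.

Thus $R=\Delta Y^TH\Delta Y$, where $H$ is separable and $H(p_0,p_0)$ is positive definite on the range of $\nabla Y(y_0)$. This range is $\ker\nabla P(Y(y_0))$. We also have $0=P(Y)-P(\bar Y)=J(Y,\bar Y)\Delta Y$, with $J$ polynomial and $J(Y,Y)=\nabla P(Y)$. Adding a large multiple of $J^TJ$ to $H$ leaves $R$ unchanged and makes $H(p_0,p_0)$ positive definite.

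After a linear change of $Y$, we may assume $H(p_0,p_0)=I$. Let $Y$ have $N'$ components and put $\delta=1/(4N')$. Then
$$R=\sum_{i<j}\sum_\pm\left(\delta\pm\tfrac12H_{ij}\right)(\Delta Y_i\pm\Delta Y_j)^2+\sum_i\left(H_{ii}-2(N'-1)\delta\right)(\Delta Y_i)^2 ,$$
and (b) applies to every coefficient.

(d) The function $R(\cdot,q)$ and its gradient vanish at $q$. So $R=\sum_j\bar\beta_jD_{\alpha_j}$ in local Nash coordinates, with positive definite formal Hessian. Use (c) on the diagonal, (b) elsewhere, and then (a). □

We also note the identity
$$\Delta G_1\,\Delta G_2=D_{G_1G_2}-\bar G_1D_{G_2}-\bar G_2D_{G_1}.\tag{4}$$
For Nash functions $G_1,G_2$, the product on the left is therefore of the form (3), with formal Hessian $\nabla G_1\otimes\nabla G_2+\nabla G_2\otimes\nabla G_1$.

## 3. Boundedness properties of $\iota$

This section shows that, under positive curvature, $k+1$ cones can carry any finite number of analytic functions of the same $k$ variables. Let $B$ be the closed unit ball of $\mathbb R^k$, and let $\Omega_\delta=\{s\in\mathbb C^k\mid\operatorname{dist}(s,B)<\delta\}$. On the simplex $\{t_0,\dots,t_k>0,\ \sum t_j=1\}$, let $\mu$ be the probability measure with density proportional to $\prod t_j^{1/(k+1)-1}$. Put
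$$h_t(z)=\Big(\sum_{j=0}^k t_j/z_j\Big)^{-1},\qquad z\in(0,\infty)^{k+1}.$$

**Lemma 3.1.** *For $k\ge1$ and $\delta>0$ there are a constant $c_\delta$ and a Nash map $z$ from a neighborhood of $B$ to $(0,\infty)^{k+1}$ with the following properties. First, $\int h_t(z(s))\,d\mu=1$. Second, every holomorphic $\eta$ on $\Omega_\delta$ that is real at real points and satisfies $|\eta|\le1$ can be written near $B$ as*
$$\eta(s)=\int h_t(z(s))\rho(t)\,d\mu(t),\qquad \rho\text{ real and measurable},\quad|\rho|\le c_\delta .$$

**Proof.** Let $R=1+\delta/2$ and
$$\Theta(\xi)=\frac{2R\,(\sinh\xi_1,\dots,\sinh\xi_k)}{1+\sum_j\sinh^2\xi_j}.$$
We have $\operatorname{Re}\sinh^2(a+ib)=\sinh^2a\cos2b-\sin^2b$ and $|\sinh(a+ib)|\le\cosh a$. So $\Theta$ is holomorphic and $O(e^{-|\operatorname{Re}\xi|_\infty})$ on a tube $|\operatorname{Im}\xi|_\infty\le\beta$. It maps $\mathbb R^k$ into $RB$. By Cauchy's estimates, it maps the tube into $\Omega_\delta$ after $\beta$ is decreased.

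The Schwarz lemma gives $|\eta(s)-\eta(0)|\le2|s|/\delta$. Fourier inversion and a shift of contour now yield
$$\eta(\Theta(\xi))=\eta(0)+\int_{\mathbb R^k}g(\omega)e^{i\langle\omega,\xi\rangle}d\omega,\qquad|g(\omega)|\le ce^{-\beta|\omega|_1},\tag{5}$$
with $c$ independent of $\eta$.

For real $s$ with $|s|<R$, define $\xi(s)$ by $\sinh\xi_j=s_j/(R+\sqrt{R^2-|s|^2})$. Then $\Theta(\xi(s))=s$, and the functions $e^{\xi_j(s)}$ are Nash. Fix an integer $L>4/\beta$, and define $z(s)$ by $z_j/z_0=e^{L\xi_j}$ and $\prod z_j=1$.

For complex $\gamma_j$ with positive real parts and sum $1$, Dirichlet's integral reads
$$\int h_t(z)\prod_j t_j^{\gamma_j-1}\,dt=\prod_j\Gamma(\gamma_j)z_j^{\gamma_j}.$$
It follows by substituting $u=rt$ in the integral of $e^{-\sum u_j/z_j}\prod u_j^{\gamma_j-1}$ over the positive orthant. Take $\gamma_j=a+i\tau_j$, where $a=1/(k+1)$, $\tau_j=\omega_j/L$ for $j\ge1$, and $\sum_{j\ge0}\tau_j=0$. We obtain
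$$e^{i\langle\omega,\xi(s)\rangle}=\int h_t(z(s))\prod_j\frac{\Gamma(a)\,t_j^{i\tau_j}}{\Gamma(a+i\tau_j)}\,d\mu(t).$$
The case $\omega=0$ is the first assertion. Stirling's formula gives $1/|\Gamma(a+i\tau)|=O(e^{2|\tau|})$, so the product is $O(e^{4|\omega|_1/L})$ uniformly in $t$. Insert this representation into (5), apply Fubini's theorem, and take real parts. □

**Lemma 3.2.** *Let $\rho(t)$ be a bounded measurable family of positive semidefinite matrices, and let $M(z)=\int h_t(z)\rho(t)\,d\mu$. For any map $z$ into $(0,\infty)^{k+1}$ and any vector-valued map $\gamma$, the kernel*
$$T=\Delta\gamma^TM(z)\Delta\gamma-\bar\gamma^TD_M(z,\bar z)\bar\gamma\tag{6}$$
*is a sum of $k+1$ Lorentz kernels.*

**Proof.** Put $\varphi_j=\sqrt{t_j}\,h_t(z)z_j^{-1}\rho(t)^{1/2}\gamma$, a vector-valued element of $L^2(\mu)$. Since $\partial_jh_t=t_jh_t^2/z_j^2$,
$$\sum_jz_j\|\varphi_j-\bar\varphi_j\|^2=\gamma^TM(z)\gamma-2\gamma^TM(z)\bar\gamma+\bar\gamma^T(\nabla M(\bar z)z)\bar\gamma .$$
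By homogeneity, $D_M(z,\bar z)=M(z)-\nabla M(\bar z)z$. So the right side equals $T$. □

**Proposition 3.1.** *Let $C\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $X$ be a compact subset of an $n$-dimensional Nash manifold. Suppose that, near $X$,*
$$\pi(\sigma)=\Phi(\sigma,\theta(s(\sigma)))$$
*is an injective immersion into $\partial C$ with positive curvature and inner unit normal $\nu$. Here $\Phi$ and $s$ are Nash, $s(X)\subset B\subset\mathbb R^k$, and $\theta$ is analytic near $B$. Then $S=\langle\bar\nu,\pi-\bar\pi\rangle$ is a sum of $k+1$ Lorentz kernels and an elementary kernel on $X\times X$. If $k=0$, it is elementary.*

**Proof.** A zero of $S$ off the diagonal would give a segment in $\partial C$, contrary to positive curvature. Hence $S\ge c|\sigma-\bar\sigma|^2$ with $c>0$. If $k=0$, then $\pi$ is Nash, $S=\langle\bar\nu,D_\pi\rangle$ locally, and Lemma 2.2 applies. Assume $k\ge1$. Local computations below take place in a fixed finite family of relatively compact Nash charts.

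Append the first partial derivatives of $\theta$ to $\theta$, and let $N$ be the resulting number of components. Then $\nu$ and $b:=\Phi_\theta^T\nu$ are locally Nash functions of $(\sigma,\theta(s(\sigma)))$.

Choose $\delta$ so that $\theta$ is holomorphic on $\Omega_{2\delta}$. Convex domains are Runge domains. So for $0<\varepsilon<1$ we can write $\theta=P+\eta$, with $P$ a real polynomial map and $|\eta|\le\varepsilon$ on $\Omega_\delta$. Put
$$y=(\sigma,\eta(s(\sigma))),\qquad\Psi(\sigma,u)=\Phi(\sigma,P(s(\sigma))+u),\qquad R_0=\langle\bar\nu,D_\Psi(y,\bar y)\rangle+\kappa|\Delta\eta|^2 .$$

As $\varepsilon\to0$, the Hessian of $\langle\nu(\sigma_0),\Psi\rangle$ at $y(\sigma_0)$ converges, uniformly in $\sigma_0$, to that of $\langle\nu(\sigma_0),\Phi(\sigma,\theta(s(\sigma))+u)\rangle$ at $(\sigma_0,0)$. The $\sigma\sigma$ block of the limit is the second fundamental form. The term $\kappa|\Delta\eta|^2$ adds $2\kappa I$ to the $uu$ block. We can therefore fix $\kappa$ and $c_0>0$ such that the formal Hessian of $R_0$ is at least $c_0I$ for all small $\varepsilon$.

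Since $\bar\nu$ is normal to $\partial C$, we have $S=\langle\bar\nu,D_\Psi\rangle+\langle\bar b,D_{\eta\circ s}\rangle$. Put $\eta_{N+1}=\sum_{j\le N}\eta_j^2$ and
$$\gamma_0=1,\qquad\gamma_j=b_j+2\kappa\,\eta_j\circ s\quad(1\le j\le N),\qquad\gamma_{N+1}=-\kappa .$$
By (4),
$$S=R_0+\sum_{j=1}^{N+1}\bar\gamma_jD_{\eta_j\circ s}.\tag{7}$$

Lemma 3.1 represents each $\eta_j$ by a density $\rho_j$ with $|\rho_j|\le c_\delta\varepsilon$. Let $\rho$ be the symmetric matrix with entries $\rho_{0j}=-\rho_j/2$ for $j\ge1$, diagonal entries $(N+1)c_\delta\varepsilon$, and zeros elsewhere. It is diagonally dominant, hence positive semidefinite. Let $T$ be the kernel (6) for this $\rho$, this $\gamma$, and the map $Z=z\circ s$. It is defined on all of $X\times X$ and is separable.

The matrix $M\circ Z$ has constant diagonal and $(0,j)$ entries $-\frac12\eta_j\circ s$. Thus the sum in (7) equals $-\bar\gamma^TD_{M\circ Z}\bar\gamma$. The chain rule gives $D_{M\circ Z}=D_M(Z,\bar Z)+\sum_i\partial_iM(\bar Z)D_{Z_i}$, so
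$$S-T=R_0-\Delta\gamma^TM(Z)\Delta\gamma-\sum_i\big(\bar\gamma^T\partial_iM(\bar Z)\bar\gamma\big)D_{Z_i}.$$

On compact sets, $M$ and its first two derivatives are $O(\varepsilon)$. The $\gamma_j$ are locally Nash functions of $y$, with values and gradients bounded independently of $\varepsilon$. By (4), $S-T$ therefore has the form (3), with formal Hessian at least $(c_0-O(\varepsilon))I$. Moreover, (6) gives $T=O(\varepsilon)|\sigma-\bar\sigma|^2$. For small $\varepsilon$ it follows that $S-T>0$ off the diagonal, and Lemma 2.2(a)–(c) shows that $S-T$ is elementary. Lemma 3.2 completes the proof. □

**Proposition 3.2.** *If $C\subset\mathbb R^d$ is a compact convex body with real-analytic boundary of positive curvature, then $\iota(C)\le d$.*

**Proof.** Assume $0\in\operatorname{int}C$. Write points of the unit sphere as $\sigma=(s,\sigma_d)$ with $s\in B\subset\mathbb R^n$. The radial function of $C$ is analytic, so it equals $\theta_1+\sigma_d\theta_2$ with $\theta_1,\theta_2$ analytic and even in $\sigma_d$. Near the equator, such an even function is analytic in $s/|s|$ and $\sigma_d^2=1-|s|^2$. Hence $\theta_1,\theta_2$ are analytic functions of $s$ near $B$.

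Apply Proposition 3.1 to $\pi(\sigma)=(\theta_1(s)+\sigma_d\theta_2(s))\sigma$ with $k=n$, and then Lemma 2.1(a). The resulting convex set contains $\partial C$ and lies in all supporting half-spaces of $C$, so it equals $C$. □

## 4. Generic properties of $\iota$

We now compute the local index. For $p\in\partial C$, let $a(p)$ be the largest dimension of a Nash submanifold of $\mathbb R^d$ that passes through $p$ and lies in $\partial C$.

"Definable" refers to the o-minimal structure of globally subanalytic sets. It contains the semialgebraic sets and the restrictions of analytic functions to compact boxes. We use its dimension theory, definable choice, and analytic cell decomposition [16].

**Lemma 4.1.** *If $C$ is $m$-representable, then $C\cap\partial C$ is covered by finitely many sets with empty interior of the form*
$$Z=\bigcup_{z\in U}\mathcal Z_{\Theta(z)} .$$
*Here $U\subset\mathbb R^k$ is open, $k\le\max\{m-1,0\}$, $\Theta:U\to\mathbb R^N$ is analytic, and $\mathcal Z_\vartheta$ denotes the fiber over $\vartheta$ of a semialgebraic set $\mathcal Z\subset\mathbb R^N\times\mathbb R^d$.*

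**Proof.** In (1), write $\xi_i=\lambda_ie_i+u_i$, and collect all variables except $u_1,\dots,u_m$ in $b$. If $\|u_i\|=\lambda_i$ at every feasible point, then the feasible $\xi_i$ lie on one ray, and $\mathbb K_i$ can be replaced by a finite-dimensional cone. After these replacements, averaging gives a feasible point with $\|u_i\|<\lambda_i$ for all $i$.

Let $p\in C\cap\partial C$ minimize $\langle\nu,\cdot\rangle$ on $C$, where $\nu\ne0$, and let $(b^\circ,u^\circ)$ be a feasible point over $p$. By Slater's theorem there are complementary multipliers $\kappa_i\ge0$ such that this point minimizes
$$\langle\nu,x\rangle+\sum_i\kappa_i(\|u_i\|-\lambda_i)\tag{8}$$
subject only to $L$ and the three-dimensional conic constraints. Put
$$I=\{i\mid\kappa_i>0,\ \lambda_i^\circ>0\},\qquad J=\{i\mid\kappa_i>0,\ \lambda_i^\circ=0\}.$$

Impose $\xi_i=0$ for $i\in J$, and project out the $u_i$ with $i\notin I$. The constraints become $b\in A$ and $u\in u_0(b)+V$, where $A$ is convex and semialgebraic, $u_0$ is affine, and $V$ is a subspace. By continuity of (8), we may replace $V$ by its closure. These data depend only on $(I,J)$.

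For $i\in I$ we have $\|u_i^\circ\|=\lambda_i^\circ>0$. So our point also minimizes the linearization
$$\langle\nu,x\rangle+\sum_{i\in I}z_i(\langle u_i^\circ,u_i\rangle-\lambda_i^\circ\lambda_i),\qquad z_i=\kappa_i/\lambda_i^\circ .\tag{9}$$
After rescaling $\nu$ and the multipliers, $z$ lies in the open simplex $U$ of dimension $|I|-1$. If $I$ is empty, let $U$ be a point.

For arbitrary $z\in U$, let $u(z,b)$ be the element of $u_0(b)+V$ that is orthogonal to $V$ for the inner product $\sum z_i\langle u_i,v_i\rangle$. It is affine in $b$. It is analytic in $z$, being obtained by inverting a coercive operator on $V$ that is linear in $z$. Let $\Theta(z)$ consist of $z$ and the coefficients of the bi-affine functions $Q_i(b,\tilde b)=\langle u_i(z,b),u_i(z,\tilde b)\rangle$.

Define $\mathcal Z_{\Theta(z)}$ as the set of $x$-components of those $b\in A$ such that $\lambda_i\ge0$ and $Q_i(b,b)=\lambda_i^2$ for $i\in I$, and such that some $\nu\ne0$ satisfies
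$$\langle\nu,\tilde x-x\rangle+\sum_{i\in I}z_i\big(Q_i(b,\tilde b)-\lambda_i\tilde\lambda_i\big)\ge0\qquad\text{for all }\tilde b\in A.\tag{10}$$
This condition is semialgebraic in $x$ and the entries of $\Theta(z)$. Varying $u$ along $V$ in (9) gives $u^\circ=u(z,b^\circ)$. Hence $p$ lies in the corresponding set $Z$.

Finally, let $x,\tilde x\in Z$ come from $(z,b,\nu)$ and $(\tilde z,\tilde b,\tilde\nu)$. Since $u(\tilde z,\tilde b)-u(z,\tilde b)\in V$,
$$\sum z_iQ_i(b,\tilde b)=\sum z_i\langle u_i(z,b),u_i(\tilde z,\tilde b)\rangle\le\sum z_i\lambda_i\tilde\lambda_i .$$
Now (10) gives $\langle\nu,\tilde x-x\rangle\ge0$. Every point of $Z$ thus minimizes a nonzero linear form on $Z$, so $Z$ has empty interior. □

**Proposition 4.1.** *Let $C\subset\mathbb R^d$ be closed and convex with nonempty interior. For all $p$ outside a meager subset of $\partial C$, the following hold.*

(a) *If $\iota(C,p)<\infty$, then $\partial C$ is analytic near $p$ and $a(p)\ge d-\max\{\iota(C,p),1\}$.*

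(b) *If $\partial C$ is analytic near $p$ and has positive curvature at $p$, then*
$$\iota(C,p)=\begin{cases}0,&a(p)=d-1,\\ d-a(p),&a(p)<d-1.\end{cases}$$

**Proof.** (a) Fix $m$. The points of local index at most $m$ are covered by countably many open balls in which $C$ coincides with an $m$-representable set. Apply Lemma 4.1 to these sets, and cover each $U$ by countably many compact boxes. The points in question are then covered by countably many definable sets $W$ of dimension at most $n$. Each $W$ is swept out by a $k$-parameter family of fibers of some $\mathcal Z$.

Decompose $\mathcal Z$ cylindrically into Nash cells, with the parameters first. Cells whose fibers have dimension less than $n-k$ sweep out a set of dimension less than $n$. Hence there is a closed definable set $W^0$ of dimension less than $n$ with the following property: outside $W^0$, the sets $W$ and $\operatorname{cl}W$ coincide and form an analytic hypersurface, each point of which lies on a Nash manifold in $W$ of dimension at least $n-k$.

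Discard from $\partial C$ all the sets $W^0$ and the relative boundaries of all the closed sets $\operatorname{cl}W\cap\partial C$. These are nowhere dense in the topological $n$-manifold $\partial C$. If a remaining point $p$ lies in $W$, then $W$ contains a neighborhood of $p$ in $\partial C$. By invariance of domain, $W$ and $\partial C$ coincide near $p$. So $\partial C$ is analytic there, and $a(p)\ge n-k\ge d-\max\{m,1\}$.

(b) By (a), only the upper bound is needed. Cover the analytic part of $\partial C$ by countably many definable open patches $\Sigma$. Fix integers $a,l,D$. Consider those $p\in\Sigma$ for which there is a system (2), with $y\in\mathbb R^a$, $y_0=0$ and $\deg P\le D$, such that the first $d$ components of $\Lambda$ form a germ of an immersion into $\Sigma$ sending $0$ to $p$. These points form a definable set. By the Artin–Mazur theorem, each $p\in\Sigma$ belongs to one of these countably many sets with $a=a(p)$.

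By definable choice and cell decomposition, after discarding a meager set we may assume that $P$ and $\Lambda(0)$ can be chosen analytically on a neighborhood of $p$ in $\Sigma$. Let $k=n-a(p)$. Let $s\mapsto p(s)$ parametrize a $k$-dimensional analytic submanifold of $\Sigma$ through $p$, transversal to the chosen germ. Let $\theta(s)$ be the coefficient vector of the system chosen at $p(s)$.

By the implicit function theorem, the first $d$ components of the solution of (2) form a Nash function $\Phi(y,\theta)$ of $y$ and the coefficients. For each $s$, the point $\Phi(y,\theta(s))$ lies in $\Sigma$ for $y$ near $0$. By the identity theorem, this holds for $y$ in a fixed ball. Transversality shows that $\pi(y,s)=\Phi(y,\theta(s))$ parametrizes $\partial C$ near $p$.

Rescale $s$, and apply Proposition 3.1 and Lemma 2.1(a) on a small closed ball $X$. We obtain a convex set $C'$ that contains $\pi(X)$ and lies in the supporting half-spaces at $\pi(X)$. Its index is at most $k+1=d-a(p)$, and is $0$ if $k=0$.

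It remains to compare $C'$ with $C$ near $p$. A nearby point of $C$ lies on a short chord parallel to the tangent hyperplane at $p$. The ends of this chord are in $\pi(X)$, so the point is in $C'$. For a nearby point outside $C$, the segment to a fixed interior point crosses $\partial C$ in $\pi(X)$. The supporting half-space at the crossing excludes the point from $C'$. □

**Proposition 4.2.** *The body $C=\{x\in\mathbb R^d\mid\sum_i\cosh x_i\le d+1\}$ has index exactly $d$.*

**Proof.** Proposition 3.2 gives $\iota(C)\le d$. Along a Nash arc in $\partial C$, the coordinates are algebraic functions satisfying $\sum_i(e^{x_i}+e^{-x_i})=2d+2$. By Ax's theorem [17], exponentials of algebraic functions with pairwise nonconstant differences are linearly independent. Group the terms on the left whose exponents differ by constants. Every group has a positive coefficient, so no exponent can be nonconstant. Thus $a(p)=0$ everywhere, and Proposition 4.1 gives a point with $\iota(C,p)=d$. □

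## 5. Properties of $\iota$ on semialgebraic sets

For a semialgebraic set, Proposition 4.1 gives local index $0$ at generic points of positive curvature. We show here that a single singular point can nevertheless make infinite-dimensional cones necessary.

Fix weights $\theta_1,\dots,\theta_n\in(0,1)$ and write $t^\theta x=(t^{\theta_1}x_1,\dots,t^{\theta_n}x_n)$. A function $F$ is *weighted homogeneous* if $F(t^\theta x)=tF(x)$ for all $t>0$.

**Proposition 5.1.** *Let $F:\mathbb R^n\to\mathbb R$ be convex and weighted homogeneous. Suppose that $F$ is Nash with positive definite Hessian on $\mathbb R^n\setminus\{0\}$. Then $\operatorname{epi}F$ is $2$-representable.*

**Proof.** We shall subtract two Lorentz kernels from $D_F$ so that the remainder, up to positive weights, is periodic in the logarithm of the scale. It then lives on a compact manifold, where Lemma 2.2(d) applies.

By homogeneity, $\nabla F(x)\to0$ as $x\to0$. So $F$ is $C^1$ and strictly convex, with $F(0)=0$ and $\nabla F(0)=0$. Both $F$ and $F^\sharp(x):=D_F(0,x)$ are weighted homogeneous and positive away from $0$. Hence $\Sigma=\{FF^\sharp=1\}$ is a compact Nash manifold, and every $x\ne0$ is uniquely $(e^{v})^\theta\sigma$ with $v\in\mathbb R$ and $\sigma\in\Sigma$.

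On $\Sigma$, put $a_\pm=F^{\pm1/2}$, $\alpha_j=\sigma_ja_-$ and $\beta_j=a_+\partial_jF$. Let $w=v-\bar v$. Since $D_F(x,\bar x)=F(x)+F^\sharp(\bar x)-\langle\nabla F(\bar x),x\rangle$,
$$S:=e^{-(v+\bar v)/2}a_-\bar a_+D_F(x,\bar x)=\sum_\pm e^{\pm w/2}a_\pm\bar a_\pm-\sum_je^{(\theta_j-1/2)w}\alpha_j\bar\beta_j .$$
For $w$ in any bounded interval, $S\ge c(w^2+|\Delta\sigma|^2)$ with $c>0$.

We use the following observation twice. If $K$ is a positive semidefinite kernel with diagonal $a^2$, where $a>0$, then $K=a\bar a\langle\varphi,\bar\varphi\rangle$ with unit vectors $\varphi$. Therefore
$$a\bar a-K=\tfrac12a\bar a\|\Delta\varphi\|^2\quad\text{is a Lorentz kernel.}\tag{11}$$

*Step 1: removing the extreme exponents.* Let $\delta=\min_j\min\{\theta_j,1-\theta_j\}$ and take a small $\varepsilon<\delta/2$. Put $b_\pm=(a_\pm^2-\varepsilon^2)^{1/2}$. Let $u$ be the vector of functions $1,b_\pm,\alpha_j,\beta_j$. For a small fixed $\kappa>0$, define the Nash map
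$$g=\varepsilon\big(\kappa u,\sqrt{1-\kappa^2|u|^2}\big),\qquad |g|=\varepsilon .$$
The function $\operatorname{sech}$ has positive Fourier transform. By (11),
$$N_\pm=a_\pm\bar a_\pm-b_\pm\bar b_\pm\operatorname{sech}(\varepsilon w)-\langle g,\bar g\rangle\operatorname{sech}(w/2)$$
are Lorentz kernels. The difference $f=S-\sum_\pm e^{\pm w/2}N_\pm$ equals
$$f(w,\sigma,\bar\sigma)=\operatorname{sech}(\varepsilon w)\sum_\pm e^{\pm w/2}b_\pm\bar b_\pm+2\langle g,\bar g\rangle-\sum_je^{(\theta_j-1/2)w}\alpha_j\bar\beta_j .\tag{12}$$

The first term is at least $ce^{(1-\delta)|w|/2}$, and the others are $O(e^{(1/2-\delta)|w|})$. So $f\ge1$ for $|w|\ge w_0$, with $w_0$ independent of small $\varepsilon$. On $|w|\le w_0$, the kernels $N_\pm$ tend to $0$ in $C^2$ as $\varepsilon\to0$, and they vanish on the diagonal together with their gradients. We may thus fix $\varepsilon$ so that, for some $c>0$,
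$$f\ge c\min\{1,\,w^2+|\Delta\sigma|^2\},\qquad f(0,\sigma,\sigma)=0.\tag{13}$$

*Step 2: periodic approximation.* By (12), $f=g^TA(w)\bar g$ for a matrix function $A$ that is real on $\mathbb R$. Since $\varepsilon<1/4$, it is holomorphic and $O(e^{(1/2-\varepsilon)|\operatorname{Re}w|})$ on $|\operatorname{Im}w|\le6$. Also $1=g^TE\bar g$ for a constant matrix $E$. Introduce the norm
$$\|R\|_*=\sup_{|\operatorname{Im}w|\le4}e^{-(1-\varepsilon)|\operatorname{Re}w|/2}|R(w)| .$$

Let $\zeta(w)=L\sin(w/L)$. For large $L$ and $|\operatorname{Im}w|\le4$,
$$|\operatorname{Im}\zeta|\le5,\qquad|\operatorname{Re}\zeta|\le\min\{2L,\ |\operatorname{Re}w|\cosh(4/L)\}.$$
As $L\to\infty$, $\zeta(w)\to w$ locally uniformly. The weight in $\|\cdot\|_*$ controls the tails uniformly in $L$. Hence $\|A-A\circ\zeta\|_*\to0$ and $\|1-\cos(w/L)\|_*\to0$.

Given $L$ and $\tau>0$, apply Runge's theorem to $(A(\zeta)-A(0)-A'(0)\zeta)/\zeta^2$. It gives a real polynomial matrix $P$ with $|A(\zeta)-P(\zeta)|\le\tau|\zeta|^2$ on the rectangle $|\operatorname{Re}\zeta|\le2L$, $|\operatorname{Im}\zeta|\le5$. Put
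$$A_1(w)=P(\zeta(w))+(1-\cos(w/L))E,\qquad R=A-A_1,\qquad Q=g^TA_1(w)\bar g .$$
Then $R(0)=R'(0)=0$. Taking $L$ large and then $\tau$ small makes $\|R\|_*$ as small as we wish. For real $w$ we have $\zeta^2\le2L^2(1-\cos(w/L))$, so small $\tau$ also ensures
$$Q\ge f(\zeta(w),\sigma,\bar\sigma)+\tfrac12(1-\cos(w/L)).\tag{14}$$

The matrix $A_1$ is a trigonometric polynomial in $w/L$. Through the map $x\mapsto(\cos(v/L),\sin(v/L),\sigma)$, we may regard $Q$ as a kernel on the compact Nash manifold $S^1\times\Sigma$. There it is a finite sum of products of Nash functions, and it vanishes on the diagonal. By (13) and (14), it dominates a positive multiple of the squared distance. Lemma 2.2(d) shows that $Q$ is elementary.

*Step 3: absorbing the error.* Write $R^\dagger(w)=R(-w)^T$, and set
$$R_+=\frac{e^{w/2}R-e^{-w/2}R^\dagger}{2\sinh w},\qquad R_-=\frac{e^{w/2}R^\dagger-e^{-w/2}R}{2\sinh w}.$$
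Then $R_\pm^\dagger=R_\pm$, $R_\pm(0)=0$, and $R=\sum_\pm e^{\pm w/2}R_\pm$.

In the strip $|\operatorname{Im}w|\le4$, the only possible singularities of $R_\pm$ are simple poles at $w=\pm i\pi$, with residues $O(\|R\|_*)$. On the boundary of the strip, and for $|\operatorname{Re}w|\ge1$, both functions are $O(\|R\|_*e^{-\varepsilon|\operatorname{Re}w|/2})$. Shifting the contour to the boundary gives
$$\Big|\int_{\mathbb R}R_\pm(w)e^{-i\omega w}\,dw\Big|\le c_\varepsilon\|R\|_*e^{-\pi|\omega|},$$
where $c_\varepsilon$ does not depend on $L$ or $\tau$. These Fourier transforms are Hermitian matrices.

The Fourier transform of $\operatorname{sech}(w/2)$ is $2\pi\operatorname{sech}(\pi\omega)\ge2\pi e^{-\pi|\omega|}$. Choose $L,\tau$ so that $c_\varepsilon\|R\|_*\le2\pi$. Then $\operatorname{sech}(w/2)I-R_\pm(w)$ has positive semidefinite Fourier transform, and
$$K_\pm=b_\pm\bar b_\pm\operatorname{sech}(\varepsilon w)+g^T\big(\operatorname{sech}(w/2)I-R_\pm(w)\big)\bar g$$
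is a positive semidefinite kernel with diagonal $a_\pm^2$. By construction,
$$S=\sum_\pm e^{\pm w/2}(a_\pm\bar a_\pm-K_\pm)+Q .$$
By (11), $D_F$ is a sum of two Lorentz kernels and an elementary kernel for $x,\bar x\ne0$.

At a point $(x,h)\in\operatorname{epi}F$, the tangent inequality at $\bar x\ne0$ has slack $h-F(x)+D_F(x,\bar x)$. The term $h-F(x)$ and the value $F^\sharp(\bar x)$ at $x=0$ each contribute one nonnegative product. These tangent inequalities define $\operatorname{epi}F$, so Lemma 2.1(a) finishes the proof. □

A *lift of order $r$* is a description (1) in which the cone is a finite product of cones of positive semidefinite matrices of order at most $r$. Since $\mathbb K^3$ is isomorphic to such a cone of order $2$, every $0$-representable set has a lift of order $2$.

**Lemma 5.1.** *For each $r$ there is a constant $c_r$ with the following property. Let $P(u)=O(1+u)$ on $(0,\infty)$. Suppose that $tP(s/t)$, for $s,t>0$, is a finite sum of squares of kernels $\sum_{j=1}^r\alpha_j(s)\beta_j(t)$ with semialgebraic $\alpha_j$. Then*
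$$P(r+1)\le c_r\sum_{i=1}^rP(i).\tag{15}$$

**Proof.** Let $g$ be one of these kernels. Use Puiseux expansions at $0^+$, change the basis of the $\alpha_j$, and drop zero germs. We may then assume $\alpha_j(s)=s^{q_j}(1+o(1))$ with distinct $q_j$. For fixed $u>0$ and $t\to0^+$,
$$t^{-1/2}g(ut,t)=\sum_jc_j(t)(u^{q_j}+o(1)).$$
The left side is bounded in absolute value by $\sqrt{P(u)}$. The functions $u^{q_j}$ are linearly independent, so evaluation at finitely many $u$ shows that the $c_j(t)$ stay bounded.

Pass to a common convergent subsequence for all the kernels. We find that $P$ is a finite sum of squares of functions $G(u)=\sum c_ju^{q_j}$ with at most $r$ terms. The growth of $P$ forces every exponent that occurs into $[0,\frac12]$.

It suffices to prove (15) for each $G^2$. The function $G(e^w)$ solves an equation $\prod_{j=1}^r(d/dw-q_j)y=0$ with $q\in[0,\frac12]^r$. By Rolle's theorem, a nonzero solution has at most $r-1$ real zeros, even when some $q_j$ coincide. Hence
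$$y(\log(r+1))^2\Big/\sum_{i=1}^ry(\log i)^2$$
is a continuous function of $q$ and of the initial data on the unit sphere. Let $c_r$ be its maximum on this compact set. □

**Proposition 5.2.** *For every $r\ge2$ there is a strictly convex semialgebraic $C^1$ function $F:\mathbb R^{2r-1}\to\mathbb R$, Nash with positive definite Hessian away from the origin, such that $\iota(\operatorname{epi}F)=2$ and $\operatorname{epi}F$ has no lift of order $r$.*

**Proof.** Let $n=2r-1$, and choose distinct rational weights $\theta_j\in(\frac12,1)$. Some nonzero combination of the $2r+1$ functions $1,u^{\theta_1},\dots,u^{\theta_n},u$ has double zeros at $1,\dots,r$. By Descartes' rule of signs, all its coefficients are nonzero, these zeros are exactly double, and there are no other positive zeros. We can therefore normalize it as
$$P_*(u)=1-\sum_jx_j^*u^{\theta_j}+c_*u\ge0,\qquad P_*(r+1)>0 .$$
The function
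$$F_0(x)=\sup_{t>0}\Big(\sum_jx_jt^{1-\theta_j}-t\Big)$$
is finite, convex and weighted homogeneous. Since $tP_*(1/t)\ge0$ with equality at $t=1$, we have $F_0(x^*)=c_*$.

We next approximate $F_0$ from above. For $\varepsilon>0$, put $F_1=F_0+\varepsilon\sum_j|x_j|^{1/\theta_j}$. This function is weighted homogeneous. It is strongly convex on bounded sets because $1<1/\theta_j<2$. For $x\ne0$, define the Nash function $\rho(x)>0$ by $|\rho^{-\theta}x|=1$. With a smooth compactly supported probability density $\chi$, let
$$F_2(x)=\int F_1\big(x+\delta\rho(x)^\theta\xi\big)\chi(\xi)\,d\xi .$$
Then $F_2$ is weighted homogeneous and smooth away from $0$. It tends to $F_1$ uniformly on the unit sphere as $\delta\to0$.

On a large ball, $F_1$ is a supremum of functions $\kappa|x|^2+\ell(x)$, with a fixed $\kappa>0$ and affine $\ell$ of bounded slope. Near the unit sphere, the maps $x\mapsto x+\delta\rho(x)^\theta\xi$ tend to the identity in $C^2$, uniformly for $\xi\in\operatorname{supp}\chi$. For small $\delta$, each of the composed functions therefore has Hessian at least $\kappa I$ there. Suprema and averages preserve this local strong convexity, so $\nabla^2F_2\succeq\kappa I$ on the sphere.

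Approximate $F_2$ in $C^2$ on the sphere by a polynomial $q$, and set
$$F(x)=\rho(x)\,q(\rho(x)^{-\theta}x),\qquad F(0)=0 .$$
This function is continuous, semialgebraic, weighted homogeneous, and Nash away from $0$. For a close enough approximation, its Hessian is positive definite on the sphere, and hence everywhere away from $0$. So $F$ is convex on lines missing the origin, and on all lines by continuity. Since $F_1>F_0$ on the sphere, we can arrange that $F\ge F_0$ and that $\eta:=F(x^*)-c_*\ge0$ is as small as we wish. Proposition 5.1 and its proof show that $F$ is strictly convex and $C^1$, and that $\iota(\operatorname{epi}F)\le2$.

Suppose that $\operatorname{epi}F$ has a lift of order $r$. Since $F\ge F_0$, the affine functions
$$\ell_t(x,h)=h-\sum_jx_jt^{1-\theta_j}+t$$
are nonnegative on $\operatorname{epi}F$. At its points $p_s=(s^\theta x^*,sF(x^*))$,
$$\ell_t(p_s)=tP(s/t),\qquad P(u)=P_*(u)+\eta u .$$

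Restrict the lift to the smallest face of its cone containing all feasible matrices. This face is again a product of semidefinite cones of order at most $r$, and the restricted lift is strictly feasible. Choose feasible matrices $A_i(s)$ over $p_s$, semialgebraically in $s$. Conic duality gives $B_i(t)\succeq0$ and $b(t)\ge0$ with
$$\ell_t(p_s)=b(t)+\sum_i\operatorname{tr}\big(A_i(s)B_i(t)\big)=b(t)+\sum_i\big\|A_i(s)^{1/2}B_i(t)^{1/2}\big\|_{\rm F}^2 .$$
Each entry of each matrix product is a sum of at most $r$ products, so Lemma 5.1 applies. It yields
$$0<P_*(r+1)\le c_r\,\eta\,\frac{r(r+1)}2,$$
which is false for small $\eta$.

For such $F$ there is no lift of order $r$. In particular, the index of $\operatorname{epi}F$ is not $0$. By Lemma 2.1(b), it equals $2$. □

## References

[1] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26 (2001) 193–205.

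[2] H. Fawzi, J. Saunderson, P.A. Parrilo, Semidefinite approximations of the matrix logarithm, Foundations of Computational Mathematics 19 (2019) 259–296.

[3] C.-Y. Yang, Y.-L. Chang, J.-S. Chen, Analysis of nonsmooth vector-valued functions associated with infinite-dimensional second-order cones, Nonlinear Analysis 74 (2011) 5766–5783.

[4] Y. Chiang, S.-H. Pan, J.-S. Chen, A merit function method for infinite-dimensional SOCCPs, Journal of Mathematical Analysis and Applications 383 (2011) 159–178.

[5] L. Faybusovich, T. Tsuchiya, Primal–dual algorithms and infinite-dimensional Jordan algebras of finite rank, Mathematical Programming 97 (2003) 471–493.

[6] J.W. Helton, J. Nie, Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, SIAM Journal on Optimization 20 (2009) 759–791.

[7] C. Scheiderer, Smooth hyperbolicity cones are second-order cone representable, arXiv:2509.17121, 2025.

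[8] C. Scheiderer, Second-order cone representation for convex subsets of the plane, arXiv:2004.04196, 2020.

[9] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, Mathematical Programming 175 (2019) 109–118.

[10] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, SIAM Journal on Applied Algebra and Geometry 3 (2019) 128–151.

[11] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, SIAM Journal on Optimization 30 (2020) 1033–1047.

[12] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Mathematics of Operations Research 38 (2013) 248–264.

[13] G. Averkov, C. Scheiderer, Convex hulls of monomial curves, and a sparse positivstellensatz, Mathematical Programming 209 (2025) 113–131.

[14] M. Bodirsky, M. Kummer, A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312, 2022.

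[15] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer-Verlag, Berlin, 1998.

[16] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Mathematical Journal 84 (1996) 497–540.

[17] J. Ax, On Schanuel's conjectures, Annals of Mathematics 93 (1971) 252–268.
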